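\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ep}{\mathbb{E}_{p}}
\newcommand{\En}{\mathbb{E}_{\hat p}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vD}{\mathbf{D}}

\begin{document}

\title{A short proof of lazy training for neural Stein critics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A neural Stein critic is a vector field trained to reveal how a data distribution departs from a model. Repasky, Cheng and Xie proved that, under a large $L^2$ penalty, gradient flow on $n$ samples learns the optimal critic with sampling error $O(n^{-1/2})$ up to logarithms, provided that this critic is aligned with the top eigenfunctions of the initial Neural Tangent Kernel (NTK). We give a short, self-contained proof of their result, for both the population and the empirical loss. For the empirical loss we compare parameters instead of functions. The parameter error solves one contractive linear equation, and its sampling noise is bounded by one application of McDiarmid's inequality. No time-dependent kernel and no matrix concentration are needed. The argument also removes the logarithm of the number of parameters from the theorem and lowers the powers of the training time.
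\end{abstract}

{\small{\bf Keywords:} Stein Discrepancy, Neural Tangent Kernel, Lazy Training, Gradient Flow}

\section{Introduction}

Many statistical models specify a density $q$ only up to normalization. The Stein discrepancy \cite{gorham} compares such a model with data from a density $p$ through the score $\nabla\log q$ and a test vector field, called the critic. The critic can be a neural network trained with an $L^2$ penalty of weight $\lambda$ \cite{hu,grathwohl}. The best critic is then proportional to the difference of the two scores, and it is natural to ask whether training finds it.

Repasky, Cheng and Xie \cite{rcx} answered this question for large $\lambda$. Their main result consists of Theorem 4.6, for the population loss, and Theorem 4.10, for the empirical loss. The second carries most of the difficulty, because integration by parts, which turns the population loss into a squared error, is not available on a sample. Their proof subtracts the evolution equations of the trained critic and of a kernel solution, and splits the difference into five terms. It uses the matrix Bernstein inequality three times, and a further three-term expansion to control the empirical norm of the kernel solution. It ends with two successive energy estimates, one on the sample and one on the population.

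In this paper, we show that these steps can be avoided by making the comparison in parameter space. Let $w$ be the rescaled difference between the parameters of the network, trained on the sample, and those of its linearization, trained on the population. Then
\begin{equation}\label{eq:key}
w'=-\hat A w+\xi+\rho .
\end{equation}
Here $\hat A$ is a constant positive semidefinite matrix, $\rho$ is a linearization error of order $1/\lambda$, and $\xi$ is a centered i.i.d.\ average evaluated along a \emph{deterministic} curve. Positivity gives $|w|\le\int(|\xi|+|\rho|)$, however far $\hat A$ is from its mean. A bound on $|w|$ controls the critic at every point, so no passage from the empirical norm to the population norm is required. Our contributions are the following.
\begin{enumerate}
\item We derive the finite-sample theorem of \cite{rcx} from \eqref{eq:key}, on its whole time range and with no added hypothesis (Theorem \ref{thm:sample}). The term $\log M$, where $M$ is the number of parameters, disappears from the bound and from the requirement on $n$.
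\item We derive the population theorem of \cite{rcx}, with its constant, by completing one square (Theorem \ref{thm:pop}). This step gives a linearization error that is linear in time, an order previously obtained through product integrals \cite{bl}.
\end{enumerate}
Apart from calculus, linear algebra and elementary probability, the only result used without proof is McDiarmid's inequality.

\subsection{Related works}

The NTK was introduced in \cite{jacot}, and Chizat, Oyallon and Bach \cite{cob} showed that rescaling a model makes its training approximately linear. Our bound on the length of the parameter path is the usual energy argument, found in \cite{cob,rcx,bl}. The spectral estimate for the kernel solution and the lower bound on the empirical loss follow \cite{rcx}. We reprove all three. For the squared loss and rescaled time $T$, a short proof of a linearization error $O(T^{3/2}/\lambda)$ is already known; see Boix-Adser\`a and Littwin \cite[Section 3.1]{bl}. The same authors obtain the optimal order $O(T/\lambda)$ by a considerably longer interpolation argument. Proposition \ref{prop:pop} reaches the optimal order in a few lines. These results for the squared loss do not cover the empirical Stein loss.

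Comparing empirical and population iterates is classical in the study of early stopping. For linear least squares, Rosasco and Villa \cite{rv} use a discrete analogue of \eqref{eq:key} without $\rho$, and bound its noise through deviations of covariance operators. Amir, Livni and Srebro \cite{als} obtain dimension-free closeness to the population trajectory for convex losses. Nguyen and M\"ucke \cite{nm} use a recursion of the same kind to compare a two-layer regression network with its linearization. We borrow this way of organizing the error, and show that it replaces the whole function-space comparison in \cite{rcx}. Function-space comparisons for other losses appear in \cite{bm,kcc}.

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm of a vector and the operator norm of a matrix. Expectation under $p$ is $\Ep$, and $\En$ is the average over i.i.d.\ samples $x_1,\dots,x_n\sim p$. The space $L^2(p)$ of vector fields has inner product $\langle\cdot,\cdot\rangle_p$ and norm $\|\cdot\|_p$. A field $A(x)$ of $d\times M$ matrices is also regarded as an operator $A:\R^M\to L^2(p)$, with adjoint $A^*\vv=\Ep A^\top\vv$. Both operators have norm at most $\sup_x|A(x)|$. The vector $\nabla\cdot A\in\R^M$ lists the divergences in $x$ of the columns of $A$.

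\section{Background}

We first recall the setting of \cite{rcx}. Every assumption in this paper is among the hypotheses of the corresponding theorem there.

\subsection{Stein operator}

Let $p\ne q$ be positive differentiable densities on a domain $\calX\subset\R^d$, with scores $\vs_p=\nabla\log p$ and $\vs_q=\nabla\log q$. The Stein operator of $q$ is $\calT_q\vf=\vs_q\cdot\vf+\nabla\cdot\vf$, and $\calT_p$ is defined in the same way. Put
\[
\vf^*:=\vs_q-\vs_p,\qquad F:=\|\vf^*\|_p .
\]

\begin{assumption}\label{as:pq}
The scores $\vs_p,\vs_q$ belong to $L^2(p)$, and $F>0$.
\end{assumption}

Let $\mathcal F_0(p)$ be the class of vector fields for which $p\vf$ vanishes at the boundary of $\calX$. As in \cite{rcx}, this is understood in the sense that the divergence theorem applies with no boundary term. Thus Stein's identity holds:
\begin{equation}\label{eq:stein}
\Ep\calT_p\vf=\int_\calX\nabla\cdot(p\vf)=0,
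\qquad
\Ep\calT_q\vf=\langle\vf^*,\vf\rangle_p,
\qquad \vf\in L^2(p)\cap\mathcal F_0(p).
\end{equation}

\subsection{Neural $L^2$ Stein critic}

The critic is a network $\vf(x,\theta)\in\R^d$ with parameter $\theta\in\R^M$. Write $J=\partial_\theta\vf$ for its $d\times M$ Jacobian, and $B_r$ for the open ball of radius $r$ about the origin of $\R^M$.

\begin{assumption}\label{as:net}
The network is differentiable on $\calX\times B_r$, and $\vf(\cdot,\theta)\in L^2(p)\cap\mathcal F_0(p)$ for $\theta\in B_r$. The initial parameter satisfies $\theta_0\in B_{r/2}$ and $\vf(\cdot,\theta_0)=0$. For all $x\in\calX$ and $\theta,\tilde\theta\in B_r$,
\[
\text{\rm(C1)}\quad |J(x,\theta)|\le L_1,
\qquad\qquad
\text{\rm(C2)}\quad |J(x,\theta)-J(x,\tilde\theta)|\le L_2|\theta-\tilde\theta| .
\]
\end{assumption}

We regard $\theta_0$ as fixed; if it is drawn independently of the sample, we condition on it. For $\lambda>0$, the population and empirical losses are
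\[
L_\lambda(\theta)=\Ep\Big[\frac\lambda2|\vf|^2-\calT_q\vf\Big],
\qquad
\hat L_\lambda(\theta)=\En\Big[\frac\lambda2|\vf|^2-\calT_q\vf\Big],
\qquad \vf=\vf(\cdot,\theta).
\]
Their common integrand can be written pointwise as
\begin{equation}\label{eq:square}
\frac\lambda2|\vf|^2-\calT_q\vf=\frac{|\lambda\vf-\vf^*|^2-|\vf^*|^2}{2\lambda}-\calT_p\vf .
\end{equation}
Together with \eqref{eq:stein}, this gives
\begin{equation}\label{eq:mse}
L_\lambda(\theta)=\frac{\|\lambda\vf(\cdot,\theta)-\vf^*\|_p^2-F^2}{2\lambda}.
\end{equation}
The aim of training is therefore to bring $\lambda\vf$ close to $\vf^*$.

\section{Theory of lazy training}\label{sec:theory}

This section states two preparatory lemmas and then the two parts of the main result, Theorems \ref{thm:pop} and \ref{thm:sample}. Section \ref{sec:proofs} contains the proofs.

\subsection{Evolution of the parameters under gradient flow}\label{sec:flow}

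Let $L$ be either loss, and let $\dot\theta(t)=-\partial_\theta L(\theta(t))$ with $\theta(0)=\theta_0$. We use the rescaled time $\tau=\lambda t$, denote derivatives in $\tau$ by primes, and set
\[
z(\tau):=\lambda(\theta(t)-\theta_0),\qquad \vh(x,\tau):=\lambda\vf(x,\theta(t)).
\]
Along the flow, we abbreviate $J=J(\cdot,\theta(t))$, $J_0=J(\cdot,\theta_0)$ and $\Delta=J-J_0$. By the chain rule,
\begin{equation}\label{eq:flow}
z'=-\partial_\theta L,\qquad \vh'=Jz'=J_0z'+\Delta z',\qquad z(0)=0,\quad \vh(\cdot,0)=0 .
\end{equation}
A lower bound on the loss limits how far the parameters can travel.

\begin{lemma}\label{lem:path}
Under Assumptions \ref{as:pq} and \ref{as:net}, suppose that on $B_r$ the gradient of $L$ is Lipschitz and $L\ge-a/\lambda$, where $a>0$. Let $T>0$ satisfy $Z:=\sqrt{aT}\le\lambda r/2$, and put $\eta:=L_2Z/\lambda$. Then the flow exists and stays in $B_r$ for $0\le\tau\le T$. For these $\tau$ and all $x$,
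\begin{equation}\label{eq:path}
\int_0^T|z'|\le Z,\qquad |\Delta|\le\eta,\qquad |\vh|\le L_1Z,\qquad |\vh-J_0z|\le\eta Z .
\end{equation}
\end{lemma}

\subsection{Kernel learning with the initial NTK}

The zero-time NTK is the kernel $J_0(x)J_0(x')^\top$. Its integral operator on $L^2(p)$ is $K=J_0J_0^*$, which is positive semidefinite, has finite rank, and has norm at most $L_1^2$. Let $\mu_1\ge\mu_2\ge\cdots$ be its positive eigenvalues, with orthonormal eigenfunctions $\vv_1,\vv_2,\dots$.

\begin{assumption}\label{as:align}
For some $m\ge1$, $\delta>0$ and $0<\epsilon<1$, we have $\mu_m\ge\delta$, and the component of $\vf^*$ orthogonal to $\vv_1,\dots,\vv_m$ has norm at most $\epsilon F$.
\end{assumption}

Both flows will be compared with the deterministic curve
\[
\bar z(\tau):=\int_0^\tau J_0^*e^{-sK}\vf^*\,ds\in\R^M,
\]
which is the population flow of the linear model $z\mapsto J_0z$.

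\begin{lemma}\label{lem:linear}
Under Assumptions \ref{as:pq} and \ref{as:net},
\begin{equation}\label{eq:zbar}
\bar z'=J_0^*(\vf^*-J_0\bar z),\qquad |\bar z(\tau)|\le F\sqrt{\tau/2}.
\end{equation}
If Assumption \ref{as:align} also holds and $T\ge\log(1/\epsilon)/\delta$, then
\begin{equation}\label{eq:bias}
\|J_0\bar z(T)-\vf^*\|_p\le2\epsilon F,\qquad L_1^2T\ge\log(1/\epsilon).
\end{equation}
\end{lemma}

\subsection{Training with the population loss}\label{sec:pop}

Here $L=L_\lambda$. The network stays close to the linear model in $L^2(p)$.

\begin{proposition}\label{prop:pop}
Under Assumptions \ref{as:pq} and \ref{as:net}, for $0<T\le r^2\lambda^2/(2F^2)$,
\[
\|\vh(\cdot,T)-J_0\bar z(T)\|_p\le\frac{1+\sqrt2}{2}\,\frac{L_2F^2T}{\lambda}.
\]
\end{proposition}

Together with Lemma \ref{lem:linear}, this yields the first part of the main result.

\begin{theorem}[{\cite[Theorem 4.6]{rcx}}]\label{thm:pop}
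Under Assumptions \ref{as:pq}--\ref{as:align}, let $\theta(t)$ be the gradient flow of $L_\lambda$, and suppose that $T=\lambda t$ satisfies
\[
\frac{\log(1/\epsilon)}{\delta}\le T\le\frac{r^2\lambda^2}{2F^2}.
\]
Then, with $C_1=\frac{4\sqrt2}{3}L_1L_2F$,
\[
\|\lambda\vf(\cdot,\theta(t))-\vf^*\|_p\le\Big(2\epsilon+\frac{C_1}{\lambda}T^{3/2}\Big)F .
\]
\end{theorem}

\subsection{Training with finite samples}\label{sec:sample}

Now $L=\hat L_\lambda$. We need bounds on the divergence of the network and the following sampling conditions from \cite[Assumption 5]{rcx}. Put $\sigma_n:=\sqrt{(\log n)/n}$.

\begin{assumption}\label{as:sample}
The network is $C^2$ on $\calX\times B_r$. There are positive constants $L_3$, $L_4$, $C_{\mathcal F}$, $b_{\mathcal F}$, $b_q$, $b_2$, an exponent $0<\gamma\le1/2$, and an integer $n_0\ge2$ such that the following hold for all $x\in\calX$, $\theta,\tilde\theta\in B_r$ and $n\ge n_0$.
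\begin{itemize}
\item[\rm(C3)] $|\nabla\cdot J(x,\theta)|\le L_3$.
\item[\rm(C4)] $|\nabla\cdot J(x,\theta)-\nabla\cdot J(x,\tilde\theta)|\le L_4|\theta-\tilde\theta|$.
\item[\rm(C5)] With probability at least $1-2n^{-10}$,
\[
\sup_{\theta\in B_r}\max\big\{|(\En-\Ep)\nabla\cdot\vf(\cdot,\theta)|,\ |(\En-\Ep)\,\vs_p\cdot\vf(\cdot,\theta)|\big\}
\le\omega_n:=C_{\mathcal F}n^{-\gamma}+b_{\mathcal F}\sigma_n .
\]
\item[\rm(C6)] $\|\vs_q\|_p\le b_q$ and $|J_0(x)^\top\vs_q(x)|\le L_1b_q$. Each of the inequalities
\[
(\En-\Ep)|\vs_q|^2\le\sqrt{20}\,b_q^2\sigma_n,\qquad
(\En-\Ep)|\vf^*|^2\le\sqrt{20}\,b_2\sigma_n
\]
has probability at least $1-n^{-10}$.
\end{itemize}
\end{assumption}

The sample size is called \emph{sufficiently large} if
\begin{equation}\label{eq:n}
n\ge n_0,\qquad \sqrt{20}\,b_2\sigma_n+4\lambda\omega_n\le F^2 .
\end{equation}
For each $\lambda$, this holds for all but finitely many $n$.

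At the point $\bar z(\tau)$, a single observation $x$ pushes the linear model in the direction
\[
g(x,\tau):=J_0(x)^\top\big(\vs_q(x)-J_0(x)\bar z(\tau)\big)+\nabla\cdot J_0(x).
\]
The noise in \eqref{eq:key} is $\xi(\tau):=\En g(\cdot,\tau)-\bar z'(\tau)$. The next lemma is the only concentration estimate that we have to prove.

\begin{lemma}\label{lem:noise}
Under Assumptions \ref{as:pq}, \ref{as:net} and \ref{as:sample}, let $n\ge2$ and $G:=L_3+L_1b_q+L_1^2F$. With probability at least $1-n^{-10}$,
\[
\int_0^T|\xi|\le12\,G\,(1+T)^2\sigma_n\qquad\text{for all }T>0 .
\]
\end{lemma}

Let $\mathcal E$ be the intersection of this event with those in (C5) and (C6). It does not depend on $\lambda$ or $T$, and $\Pr[\mathcal E]\ge1-5n^{-10}$ for $n\ge n_0$. On $\mathcal E$, the network is uniformly close to the linear model.

\begin{proposition}\label{prop:sample}
Under Assumptions \ref{as:pq}, \ref{as:net} and \ref{as:sample}, suppose that \eqref{eq:n} holds and $0<T\le r^2\lambda^2/(4F^2)$. On $\mathcal E$, the conclusions of Lemma \ref{lem:path} hold with $Z=F\sqrt T$, and for every $x\in\calX$,
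\[
|\vh(x,T)-J_0(x)\bar z(T)|
\le\frac F\lambda\Big(L_2FT+L_1(L_4+2L_2b_q)T^{3/2}+2L_1^2L_2FT^2\Big)+12L_1G(1+T)^2\sigma_n .
\]
\end{proposition}

The second part of the main result follows from this proposition and Lemma \ref{lem:linear}.

\begin{theorem}[{\cite[Theorem 4.10]{rcx}}, without $\log M$]\label{thm:sample}
Under Assumptions \ref{as:pq}--\ref{as:sample}, let $\hat\theta(t)$ be the gradient flow of $\hat L_\lambda$, and let $n$ satisfy \eqref{eq:n}. With probability at least $1-5n^{-10}$, for every $t$ such that $T=\lambda t$ satisfies
\[
\frac{\log(1/\epsilon)}{\delta}\le T\le\frac{r^2\lambda^2}{4F^2},
\]
we have
\[
\|\lambda\vf(\cdot,\hat\theta(t))-\vf^*\|_p\le\Big(2\epsilon+\frac{C_2}{\lambda}\kappa_1\Big)F+C_2\kappa_2\sqrt{\frac{\log n}{n}} .
\]
Here $\kappa_1=(1+T)T^{3/2}$, $\kappa_2=(1+T)^2T$, and $C_2\le c\,(1+b_q+F)$ with $c$ depending only on $L_1,\dots,L_4$.
\end{theorem}

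\begin{remark}[Relation to the original statements]
In both theorems of \cite{rcx}, time is written as $T=t_0\log(1/\epsilon)/\delta$. The ranges of $t_0$ there are exactly the ranges of $T$ above, and the lower bounds on $\lambda$ there serve to make these ranges nonempty. The finite-sample theorem in \cite{rcx} has the same $\kappa_1,\kappa_2$ and the same specification of $C_2$. It has $\log n+\log M$ in place of $\log n$, and probability $1-7n^{-10}$. Its proof requires \eqref{eq:n} and two further lower bounds on $n$, both involving $\log M$. For large $T$, Proposition \ref{prop:sample} also improves the orders $\kappa_1\sim T^{5/2}$ and $\kappa_2\sim T^3$ to $T^2$.
\end{remark}

\section{Discussion}

The finite-sample proof rests on the linearity of the Stein operator. For the linear model, the Stein term does not contribute to the Hessian of the loss. The Hessian is therefore positive semidefinite on every sample, with no integration by parts. The uniform law (C5) serves only to bound the empirical loss from below, and the parametric rate comes from sampling along one fixed curve. The dimensions $d$ and $M$ enter only through the constants in the assumptions.

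Like the theorems it reproves, the argument concerns continuous time and a fixed $\lambda$. It gives no guarantee for the later phases of the staged method in \cite{rcx}, where $\lambda$ is small and the linearization error need not be.

\section{Proofs}\label{sec:proofs}

\subsection{Proofs in Sections \ref{sec:flow}--\ref{sec:pop}}

\begin{proof}[Proof of Lemma \ref{lem:path}]
The flow has a unique maximal solution in $B_r$. Along it $(\lambda L)'=-|z'|^2$, and $L(\theta_0)=0$, so $\int_0^\tau|z'|^2\le a$. For $\tau\le T$, Cauchy--Schwarz gives
\[
\lambda|\theta-\theta_0|=|z(\tau)|\le\int_0^\tau|z'|\le\sqrt{a\tau}\le Z\le\lambda r/2 .
\]
The closed ball of radius $r/2$ about $\theta_0$ is a compact subset of $B_r$, so the solution extends to $\tau=T$. The bound on $\Delta$ follows from (C2). The last two bounds follow by integrating $\vh'=Jz'$ and $(\vh-J_0z)'=\Delta z'$.
\end{proof}

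\begin{proof}[Proof of Lemma \ref{lem:linear}]
We have $J_0\bar z(\tau)=\int_0^\tau Ke^{-sK}\vf^*ds=\vf^*-e^{-\tau K}\vf^*$, which gives the equation for $\bar z'$. Moreover,
\[
|\bar z(\tau)|^2\le\tau\int_0^\tau|\bar z'|^2=\tau\int_0^\tau\langle\vf^*,Ke^{-2sK}\vf^*\rangle_p\,ds\le\frac{\tau F^2}{2}.
\]
The operator $e^{-TK}$ is a contraction, and on the span of $\vv_1,\dots,\vv_m$ its norm is at most $e^{-\delta T}\le\epsilon$. Splitting $\vf^*$ as in Assumption \ref{as:align} gives $\|e^{-TK}\vf^*\|_p\le2\epsilon F$. The last claim follows from $\delta\le\mu_1\le L_1^2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:pop}]
By \eqref{eq:mse}, $L_\lambda\ge-F^2/(2\lambda)$. Its gradient $J^*(\lambda\vf-\vf^*)$ is Lipschitz on $B_r$ by (C1) and (C2). Thus Lemma \ref{lem:path} applies with $Z=F\sqrt{T/2}$. The residual $\ve:=\vh-\vf^*$ satisfies $\|\ve\|_p\le F$, because the loss is nonincreasing.

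Let $\vD:=\vh-J_0\bar z$. Since $z'=-J^*\ve$, equations \eqref{eq:flow} and \eqref{eq:zbar} give
\[
\vD'=J_0(z'-\bar z')+\Delta z',\qquad z'-\bar z'=-J_0^*\vD-\Delta^*\ve .
\]
Take the inner product with $\vD$, and use $-|y|^2-y\cdot b\le|b|^2/4$:
\[
\tfrac12\big(\|\vD\|_p^2\big)'
=-|J_0^*\vD|^2-J_0^*\vD\cdot\Delta^*\ve+\langle\vD,\Delta z'\rangle_p
\le\tfrac14\eta^2F^2+\eta\|\vD\|_p|z'| .
\]
Let $N=\max_{[0,T]}\|\vD\|_p$. Integrating from $0$ to a time at which the maximum is attained yields $N^2\le(\eta Z)^2+2\eta ZN$. Hence $N\le(1+\sqrt2)\eta Z$, and $\eta Z=L_2F^2T/(2\lambda)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pop}]
If $\epsilon\ge1/2$, the bound $\|\ve\|_p\le F$ suffices. Otherwise \eqref{eq:bias} gives $L_1^2T\ge\log2$, so
\[
\tfrac{1+\sqrt2}{2}<\tfrac32<\tfrac{4\sqrt2}{3}L_1\sqrt T .
\]
Add the bound of Proposition \ref{prop:pop} to the first bound in \eqref{eq:bias}.
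\end{proof}

\subsection{Proofs in Section \ref{sec:sample}}

\begin{proof}[Proof of Lemma \ref{lem:noise}]
Differentiate $\Ep\calT_q\vf(\cdot,\theta)=\langle\vf^*,\vf(\cdot,\theta)\rangle_p$ at $\theta_0$. The derivatives of the two integrands are dominated by $L_1|\vs_q|+L_3$ and $L_1|\vf^*|$, so
\[
\Ep[J_0^\top\vs_q+\nabla\cdot J_0]=J_0^*\vf^* .
\]
By \eqref{eq:zbar}, it follows that $\Ep g=\bar z'$, that is, $\xi=(\En-\Ep)g$. By (C1), (C3), (C6) and \eqref{eq:zbar}, we have $|g(x,\tau)|\le G\sqrt{1+\tau}$. The function $g$ does not depend on the sample, so independence gives $\E|\xi(\tau)|^2\le G^2(1+\tau)/n$.

Consider the scalar random variable
\[
S:=\int_0^\infty\frac{|\xi(\tau)|}{(1+\tau)^2}\,d\tau .
\]
Since $\int_0^\infty(1+\tau)^{-3/2}d\tau=2$, we have $\E S\le2G/\sqrt n$, and replacing one observation changes $S$ by at most $4G/n$. By Lemma \ref{lem:mcd}, with probability at least $1-n^{-10}$,
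\[
S\le\frac{2G}{\sqrt n}+\sqrt{80}\,G\sigma_n\le12\,G\sigma_n,
\]
where the last step uses $n\ge2$. Finally, $\int_0^T|\xi|\le(1+T)^2S$ for every $T$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sample}]
We work on $\mathcal E$. By \eqref{eq:stein} and (C5), $\En\calT_p\vf\le2\omega_n$ throughout $B_r$. Hence \eqref{eq:square}, (C6) and \eqref{eq:n} give
\[
\hat L_\lambda\ge-\frac{F^2+\sqrt{20}\,b_2\sigma_n}{2\lambda}-2\omega_n\ge-\frac{F^2}{\lambda}\qquad\text{on }B_r .
\]
The negative gradient is $\En[J^\top(\vs_q-\lambda\vf)+\nabla\cdot J]$, which is Lipschitz on $B_r$ by (C1), (C2) and (C4). Thus Lemma \ref{lem:path} applies with $Z=F\sqrt T$.

Put $w:=z-\bar z$. In the equation $z'=\En[J^\top(\vs_q-\vh)+\nabla\cdot J]$, substitute $J=J_0+\Delta$, and in the term $J_0^\top\vh$ write $\vh=J_0\bar z+J_0w+(\vh-J_0z)$. Subtracting $\bar z'$ gives \eqref{eq:key}, with
\[
\hat A:=\En J_0^\top J_0,\qquad
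\rho:=\En\big[\Delta^\top(\vs_q-\vh)+\nabla\cdot\Delta-J_0^\top(\vh-J_0z)\big].
\]
Since $\sqrt{20}\,\sigma_n\le\sqrt{20/e}<3$, condition (C6) implies $\En|\vs_q|\le(\En|\vs_q|^2)^{1/2}\le2b_q$. By \eqref{eq:path} and (C4), on $[0,T]$ we therefore have
\[
|\rho|\le\eta(2b_q+L_1Z)+\frac{L_4Z}{\lambda}+L_1\eta Z=\frac Z\lambda\,(L_4+2L_2b_q+2L_1L_2Z).
\]
The solution of \eqref{eq:key} with $w(0)=0$ is $w(T)=\int_0^Te^{-(T-\tau)\hat A}(\xi+\rho)\,d\tau$. The exponential has norm at most one, because $\hat A$ is positive semidefinite. Consequently, for every $x$,
\[
|\vh(x,T)-J_0(x)\bar z(T)|\le\eta Z+L_1|w(T)|\le\eta Z+L_1\int_0^T\big(|\rho|+|\xi|\big).
\]
Insert the bound on $\rho$, Lemma \ref{lem:noise}, $\eta=L_2Z/\lambda$ and $Z=F\sqrt T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sample}]
We work on $\mathcal E$. If $L_1^2T<1/4$, then \eqref{eq:bias} gives $\epsilon>e^{-1/4}>3/4$, and \eqref{eq:path} gives
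\[
\|\vh(\cdot,T)-\vf^*\|_p\le L_1F\sqrt T+F\le\tfrac32F\le2\epsilon F .
\]
Otherwise $T\le2L_1T^{3/2}$ and $(1+T)^2\le4L_1^2\kappa_2$. Also, $T^{3/2}$ and $T^2$ are both at most $\kappa_1$. Adding the bound of Proposition \ref{prop:sample} to the first bound in \eqref{eq:bias} proves the theorem with
\[
C_2=\max\big\{L_1\big(L_4+2L_2b_q+2(1+L_1)L_2F\big),\ 48L_1^3(L_3+L_1b_q+L_1^2F)\big\}.\qedhere
\]
\end{proof}

\appendix

\section{Concentration lemma}

\begin{lemma}[McDiarmid \cite{mcd}]\label{lem:mcd}
Let $S$ be a real measurable function of $n$ independent random variables. Suppose that changing any one of its arguments changes $S$ by at most $c>0$. Then, for every $s>0$,
\[
\Pr[S-\E S\ge s]\le\exp\Big(-\frac{2s^2}{nc^2}\Big).
\]
\end{lemma}

\end{document}
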